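# The Nosy Fienberg Problem: How to Let Analysts Choose Which Records to See

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dwork and Ullman let analysts read raw data and still choose a statistic with differential privacy, by confining each analyst to a slice cut in advance. We ask whether the slices are needed. In our protocol, analysts who do not confer search the whole dataset, one record at a time, while the curator logs what they see and withdraws a few records. The protocol is private however they search. Write $\lambda\approx\log(1/\delta)/\varepsilon$. The protocol returns the analysts' common choice if, with some $h$ records set aside, each independently makes that choice with probability at least $3/4$ and sees any given record with probability at most $c(h+\lambda)^{-4}$. It uses $O((h+\lambda)^4\log m)$ sessions of $m$ requests each. For large $m$, small $\delta$ and an unbounded set of choices, a protocol that hands out datasets and observes only conclusions, as existing black-box methods do, needs $m^{\Omega(\lambda)}$ sessions for the same guarantee.

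*Key words and phrases:* differential privacy, sample and aggregate, interactive data analysis, linked data.

## 1. Introduction

The Fienberg Problem, posed by Dwork and Ullman [8], is to let a trusted analyst explore raw data without letting his choice of what to publish betray an individual. Their solutions build on *Sample and Aggregate* [15]. The curator cuts the data into $k$ random slices, a separate analyst or verifier studies each, and the results are combined privately.

Exploration does not respect slices. An analyst who notices an unusual patient wants to see that patient's relatives, or the others who had the same surgeon that week. The $\ell$ records he wants all lie in his slice with probability about $k^{-\ell}$. The curator cannot cut along such links, because the analyst invents them as he goes. So we ask: *can Fienberg decide for himself which records to look at?*

Later work gives the analyst much larger subsets. Kohli and Laskowski [12] and Linder, Raskhodnikova, Smith and Steinke [13] evaluate a black box on all subsets that omit a few records, and Afzali, Ashtiani and Smith [2] extend this to vector outputs. Steinke and Steinke [17] trade the size of the subsets against their number, and Brown, Linder, Majid and Singhal [4] do better for monotone statistics. All of these methods are *blind*: the curator picks a dataset and learns only the conclusion drawn from it.

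Algorithms that choose their own queries have been made private under additional structure. Examples are a target function of low sensitivity [3, 18], or a known way of sampling a bounded-degree graph [10]. Degree bounds can in turn be enforced when the curator knows the graph [1, 11]. An arbitrary analyst offers no such structure.

We show that it is enough to *watch* him. A log of the records he sees lets polynomially many analysts do what every blind protocol needs superpolynomially many sessions to do.

**A Precise Formulation of the Problem.** A dataset is a finite subset of a countable universe $\mathcal U$. A *request* is a filter $P\subseteq\mathcal U$ together with a linear order on $P$. Its answer on a dataset $S$ is the first record of $P\cap S$, shown in full, or "none." Requests can fetch a named person, a nearest neighbor, an anomaly, or a random member of a minority.

An *analyst* is a randomized program that adaptively makes at most $m$ requests and then names an outcome in a set $\mathcal T$. One such interaction is a *session*. Its *trail* is the list of records shown, in order of first appearance. A *team* is a sequence of analysts, not necessarily alike. As in [8], they may settle on a strategy beforehand but do not confer afterwards. Each learns only the answers to his own requests, and only the protocol's output is published. Our protocols hold one session with each analyst, so nobody has to forget anything.

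Privacy must hold for every team. Utility needs two hypotheses.

- A team *agrees on* $t^*$ on $S$ if its members have independent coins and each, in a session on $S$, names $t^*$ with probability at least $3/4$.
- A team has *exposure* at most $\rho$ on $S$ if each member, in a session on $S$, is shown any given record with probability at most $\rho$. This adapts the *revealment* of a query algorithm [16].

For example, let an analyst pick a random person and follow contact lists to depth $r$. Suppose that all but $h$ of the $n$ people are listed by at most $d$ others. With those $h$ removed, his exposure is at most $(d+1)^r/(n-h)$. In contrast, an analyst who reads everything, or who always asks for the richest person present, has exposure $1$.

Throughout, $0<\varepsilon\le1$, $0<\beta,\delta\le1/2$, and
$$\lambda=\frac1\varepsilon\ln\frac{3}{\beta\delta}\ \ge 1 .$$

Our main result (Theorem 4.5) is an $(\varepsilon,\delta)$-private protocol with $O((h+\lambda)^4\log(m/\beta))$ analysts. It outputs $t^*$ with probability at least $1-\beta$ whenever removing some $h$ or fewer records leaves a dataset on which the team agrees on $t^*$ and has exposure at most $c(h+\lambda)^{-4}$. Here $c>0$ is an absolute constant, and nobody needs to know which records to remove.

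For analysts who only look up identifiers, each with probability at most $c/\lambda$, a simpler protocol needs $O(\lambda\log(m/\beta))$ analysts (Theorem 3.1). Section 5 gives lower bounds for unbounded $\mathcal T$. They show that the main protocol cannot do without its log, and that the simpler one is close to optimal. We do not know whether the exponent $4$ is necessary.

## 2. Technical Background

Datasets are *adjacent* if one is obtained from the other by adding a record.

**Definition 2.1** (Differential Privacy [7]). A protocol $\Pi$ is *$(\varepsilon,\delta)$-private* if $\Pr[\Pi(x)\in E]\le e^\varepsilon\Pr[\Pi(x')\in E]+\delta$ for every team, all adjacent $x,x'$ and all events $E$. A function is *$\Delta$-sensitive* if its values on adjacent datasets differ by at most $\Delta$.

**Theorem 2.2** (Standard tools [7, 14]).

1. *Adding $Z\sim\mathrm{Lap}(\Delta/\varepsilon)$ to a $\Delta$-sensitive function is $(\varepsilon,0)$-private, and $\Pr[Z>s\Delta/\varepsilon]=e^{-s}/2$ for $s\ge0$.*
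2. *For $\Delta$-sensitive scores on a finite set $\mathcal T$, the exponential mechanism is $(\varepsilon,0)$-private. With probability at least $1-\gamma$, its output scores within $\frac{2\Delta}{\varepsilon}\ln(|\mathcal T|/\gamma)$ of the maximum.*
3. *If $\Pi$ is $(\varepsilon,\delta)$-private and $|x\triangle y|\le g$, then $\Pr[\Pi(x)\in E]\le e^{\varepsilon g}\left(\Pr[\Pi(y)\in E]+\delta/\varepsilon\right)$.*

Privacy survives averaging over the analysts' coins. We therefore fix those coins in all privacy proofs, so that each analyst has one well-defined session on each dataset.

### 2.1. Releasing a Majority

With $k$ analysts roaming one dataset, a single record can change every vote. We will replace the vote count by a more stable quantity.

**Definition 2.3.** A *$\Delta$-tally* assigns to each $A\subseteq\mathcal T$ a number $V_A$ between $0$ and the number of analysts who named an outcome in $A$. For every fixing of the analysts' coins, each $V_A$ must be a $\Delta$-sensitive function of the dataset.

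Write $V_t$ for $V_{\{t\}}$. The *release rule*, an instance of Propose-Test-Release [6], finds a named outcome $\hat t$ maximizing $V_t$, breaking ties by a fixed rule. It outputs $\hat t$ if
$$V_{\hat t}+\mathrm{Lap}(\Delta/\varepsilon)>\frac k2+\Delta+\frac\Delta\varepsilon\ln\frac1\delta,$$
and otherwise outputs $\perp$.

**Lemma 2.4.** *The release rule is $(\varepsilon,\delta)$-private. If $V_{t^*}\ge k/2+2\lambda\Delta$, it outputs $t^*$ with probability at least $1-\beta/3$.*

*Proof.* Let $x,x'$ be adjacent. If $\hat t$ is the same on both, apply Theorem 2.2(1).

Suppose instead that it differs. Then $\max_tV_t\le k/2+\Delta$ on both datasets. Indeed, an outcome with a larger tally on one dataset has tally above $k/2$ on both, so it is named by a strict majority and is the unique maximizer on both. Each execution therefore outputs $\perp$ with probability at least $1-\delta/2$, which gives privacy in this case too.

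Finally, if $V_{t^*}\ge k/2+2\lambda\Delta$, then $\hat t=t^*$, and the test passes whenever the noise exceeds $-\frac\Delta\varepsilon\ln\frac3\beta$. ∎

### 2.2. Packings

Fix a positive integer $C$, the *capacity*.

**Definition 2.5.** A *packing* of a family of sets $(E_j)$ is a choice of weights $w_j\in[0,1]$ such that $\sum_{j:\,v\in E_j}w_j\le C$ for every element $v$. Its *size* is $\sum_jw_j$.

Packing programs are a standard way to stabilize subgraph counts under node privacy [5, 11], and related hitting-set problems underlie the aggregator of [17]. There the sets come from a known query or from the curator. Ours will be chosen adaptively by the analysts.

Given a set $E_j$ for each analyst, call analyst $j$ *crowded* if some element of $E_j$ lies in more than $C$ of the sets. Unit weights on any collection of uncrowded analysts form a packing.

**Lemma 2.6.** *Let $(E_j,t_j)$, for $j\le k$, be independent pairs with $|E_j|\le m$, with $\Pr[v\in E_j]\le\rho$ for all $v$, and with $\Pr[t_j\in A]\ge3/4$. Suppose*
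$$k\ge200\ln(3/\beta)\qquad\text{and}\qquad m(ek\rho/C)^C\le\beta/60 .$$
*Then, with probability at least $1-2\beta/3$, at least $0.7k$ of the $t_j$ lie in $A$ and at most $0.05k$ analysts are crowded.*

*Proof.* By Hoeffding's inequality, the first assertion fails with probability at most $e^{-k/200}\le\beta/3$. Given $E_j$, each of its elements lies in at least $C$ other sets with probability at most $\binom kC\rho^C\le(ek\rho/C)^C$. The expected number of crowded analysts is therefore at most $\beta k/60$. Apply Markov's inequality. ∎

## 3. Wandering Fienberg

We begin with an analyst who only follows explicit links. Suppose each record carries an identifier. A *lookup* is a request whose filter is "has identifier $i$." A team of lookup analysts has *lookup exposure* at most $\rho$ on $x$ if each member asks for any given identifier, whether present or not, with probability at most $\rho$. The protocol is as follows.

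1. Let each of $k$ analysts hold a session on all of $x$. Log analyst $j$'s outcome $t_j$ and the set $Q_j$ of identifiers he asked for.
2. Let $V_A$ be the largest size of a packing of $(Q_j: t_j\in A)$.
3. Apply the release rule with $\Delta=C$.

**Privacy.** Let $x,x'$ differ in a record with identifier $i$. An analyst's sessions on $x$ and $x'$ coincide until he asks for $i$. So the same analysts ask for $i$ in both executions, and everyone else's session is unchanged. In a packing for either dataset, those who ask for $i$ have total weight at most $C$. Zeroing their weights gives a packing for the other dataset. Hence $V$ is a $C$-tally.

**Theorem 3.1.** *Let $L=\lceil200\lambda\rceil$, $0<\rho\le1/(8L)$, and*
$$C=\left\lceil\frac{\ln(60m/\beta)}{\ln(1/(eL\rho))}\right\rceil,\qquad k=LC=O\!\left(\lambda+\frac{\lambda\log(m/\beta)}{\log(1/(\lambda\rho))}\right).$$
*The protocol is $(\varepsilon,\delta)$-private for all teams of lookup analysts. If the team agrees on $t^*$ and has lookup exposure at most $\rho$ on $x$, the output is $t^*$ with probability at least $1-\beta$.*

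*Proof.* Privacy follows from Lemma 2.4. By Lemma 2.6, with probability at least $1-2\beta/3$ at least $0.65k$ uncrowded analysts name $t^*$. In that case $V_{t^*}\ge0.65k\ge k/2+2\lambda C$, and Lemma 2.4 applies. ∎

## 4. Nosy Fienberg

General requests break this argument. Suppose every analyst begins by searching for an outlier. If there is none, the search leaves no mark on any trail, and all may go on to agree. Now add one outlier. Everyone sees it and changes his mind, so a packing of size $k$ collapses to nothing.

The natural remedy is to withdraw records that attract too much attention. But analysts who have seen the outlier can flock to many innocent records and get those withdrawn. This redirects later analysts, who can get further records withdrawn. Executions on adjacent datasets may thus drift far apart.

We use two ideas. First, a record is withdrawn only when analysts have reached it *by many different routes*. This bounds the number of withdrawals independently of $m$. Second, we never compare the two executions directly. We show that each approximates an ideal quantity of low sensitivity.

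For positive integers $L$ and $C$, set
$$k=4L^4C,\qquad \theta=k/L,\qquad a=k/L^2 .$$
At any moment, consider the completed trails that contain a record $u$, and cut each one just before $u$. The *pull* of $u$ is the largest size of a packing of these prefixes. The *Nosy-Fienberg Protocol* is as follows.

1. Start with an empty set $H$ of withdrawn records.
2. For $j=1,\dots,k$:
   - Let analyst $j$ hold a session on $x\setminus H$. Log his outcome $t_j$ and trail $W_j$.
   - Log also the set $B_j\subseteq H$ of records *passed over*. A record of $x$ is passed over if, at some request, it matched the filter and either preceded the answer or the answer was "none."
   - Add to $H$ every record whose pull is now at least $a$.
3. With the final $H$, let $V_A$ be the maximum of
$$\sum_jw_j-\theta\sum_{u\in H}z_u$$
over packings $w$ of $(W_j)$ and vectors $z\in[0,1]^H$, subject to two constraints:
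   - $w_j=0$ if $t_j\notin A$ or $W_j$ meets $H$;
   - $w_j\le z_u$ for every $u\in B_j$.
4. Apply the release rule with $\Delta=3\theta$.

Thus a vote that relied on the absence of $u$ counts only if we pay for withdrawing $u$, at price $\theta$. Apart from answering and logging requests, the curator solves $O(km)$ linear programs of size polynomial in $k$ and $m$.

### 4.1. Privacy

From now on $H$ is the final set of withdrawn records, and the sessions held in Step 2 are called *actual*.

**Lemma 4.1.** *(a) If an analyst's sessions on $S$ and $S'$ differ, then at the first request answered differently, one of the answers is a record missing from the other dataset.*

*(b) For $R\subseteq x$, analyst $j$'s session on $x\setminus R$ equals his actual session if and only if $B_j\subseteq R$ and $W_j\cap R=\emptyset$.*

*Proof.* (a) The first record of $P\cap(S\cup S')$ is the answer on each of the two datasets that contains it. So it lies in only one of them.

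(b) A request of the actual session has the same answer on $x\setminus R$ exactly when $R$ contains every record passed over and does not contain the record shown. Induct on the requests. ∎

**Lemma 4.2.** *Every final pull is less than $a+1$, and $|H|<2L^2$.*

*Proof.* A session raises a pull by at most $1$, and the pull of a withdrawn record never changes again. This gives the first claim.

Suppose $N=2L^2$ records are withdrawn. For each such $u$, take a packing $w^u$ of size at least $a$ witnessing its pull, with $w^u_j=0$ when $u\notin W_j$. Consider two of these records, $u\ne v$. The trails on which $v$ precedes $u$ have $w^u$-weight at most $C$. Those on which $u$ precedes $v$ have $w^v$-weight at most $C$. Hence
$$\sum_j\min(w^u_j,w^v_j)\le2C .$$
Nonnegative numbers satisfy $\max_u b_u\ge\sum_ub_u-\sum_{\{u,v\}}\min(b_u,b_v)$, as one sees by keeping only the pairs that contain a fixed maximizer. Therefore
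$$k\ \ge\ \sum_j\max_uw^u_j\ \ge\ Na-N(N-1)C\ >\ 2k-k,$$
a contradiction. ∎

We now define the ideal quantity. Like the proxies in [9, 13], it optimizes over deletions from $x$. The protocol never computes it.

A *plan* for $x$ and $A$ consists of:

- nested sets $R_1\subseteq\dots\subseteq R_s\subseteq x$;
- numbers $\mu_\ell\ge0$ with $\sum_\ell\mu_\ell\le1$;
- weights $w_{j\ell}\in[0,\mu_\ell]$.

The *planned session* $(j,\ell)$ is analyst $j$'s session on $x\setminus R_\ell$. We require that $w_{j\ell}=0$ unless this session's outcome is in $A$. We also require that, for each record, the planned sessions that show it have total weight at most $C$. The *value* of the plan is
$$\sum_{j,\ell}w_{j\ell}-\theta\sum_\ell\mu_\ell|R_\ell| .$$
Let $\Phi_A(x)$ be the supremum of the values of all plans.

**Lemma 4.3.** *$\Phi_A$ is $\theta$-sensitive.*

*Proof.* Let $x'=x\cup\{o\}$ with $o\notin x$. Given a plan for $x$, add $o$ to every $R_\ell$. The planned sessions are unchanged, so this is a plan for $x'$, and the value falls by at most $\theta$.

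Given a plan for $x'$, zero the weights of the sessions that show $o$, and remove $o$ from every $R_\ell$. By Lemma 4.1(a), the sessions that retain weight are unchanged. This is a plan for $x$, and the value falls by at most $C\le\theta$. ∎

The next lemma is the heart of the argument. Although $\Phi_A$ involves sessions on a vast number of datasets, one session per analyst nearly determines it.

**Lemma 4.4.** *For every team, dataset and $A\subseteq\mathcal T$, we have $\Phi_A(x)-2\theta\le V_A\le\Phi_A(x)$.*

*Proof. Upper bound.* Let $(w,z)$ be feasible in Step 3. List the distinct positive values of $w$ as $\tau_1>\dots>\tau_s$, and put $\tau_{s+1}=0$. Define
$$\mu_\ell=\tau_\ell-\tau_{\ell+1},\qquad R_\ell=\bigcup_{j:\,w_j\ge\tau_\ell}B_j,\qquad w_{j\ell}=\mu_\ell\,\mathbf 1[w_j\ge\tau_\ell].$$
The sets $R_\ell$ are nested subsets of $H$. If $w_j\ge\tau_\ell$, then $B_j\subseteq R_\ell$ and $W_j$ avoids $H$. By Lemma 4.1(b), the planned session $(j,\ell)$ is then the actual one. Since $\sum_\ell w_{j\ell}=w_j$, we have a plan. For each $u\in H$,
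$$\sum_{\ell:\,u\in R_\ell}\mu_\ell=\max\big(\{0\}\cup\{w_j:u\in B_j\}\big)\le z_u .$$
So the plan's value is at least the objective value of $(w,z)$.

*Lower bound.* Take any plan. A level with $|R_\ell|>L$ contributes at most $\mu_\ell(k-\theta|R_\ell|)\le0$, so we may discard all such levels. Because the sets are nested, the union $R^*$ of those that remain has at most $L$ records. Sort the planned sessions into three classes.

*Class 1: the planned trail meets $H$.* Each record of $H$ is shown by planned sessions of total weight at most $C$. So this class has weight at most $C|H|<2L^2C$.

*Class 2: the planned trail avoids $H$, but the session differs from the actual one.* Consider the first request answered differently. The planned session shows no record of $H$, so every record it shows was available in the actual session. By Lemma 4.1(a), the actual answer must be a record $u\in R_\ell\subseteq R^*$. Charge $(j,\ell)$ to $u$. This is the first appearance of $u$ in the actual session, and every record before it on $W_j$ also lies on the planned trail.

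Fix $u$, and let $c_j$ be the total weight of the sessions $(j,\ell)$ charged to $u$. Then $c_j\le\sum_\ell\mu_\ell\le1$. For any record $v$, the sum of $c_j$ over the actual trails on which $v$ precedes $u$ is at most the weight of the planned sessions showing $v$, hence at most $C$. So $(c_j)$ is one of the packings in the definition of the pull of $u$. By Lemma 4.2, its size is less than $a+1$. Summing over $u\in R^*$, this class has weight at most $L(a+1)$.

*Class 3: the planned trail avoids $H$, and the session is the actual one.* Let $w_j$ be the total weight of analyst $j$'s sessions in this class. For $u\in H$ let $z_u=\sum_{\ell:\,u\in R_\ell}\mu_\ell$. Then $w$ is a packing of the actual trails, and it vanishes where Step 3 requires. If $u\in B_j$, Lemma 4.1(b) gives $u\in R_\ell$ for every $(j,\ell)$ in this class, so $w_j\le z_u$. Thus $(w,z)$ is feasible. Moreover $\sum_{u\in H}z_u\le\sum_\ell\mu_\ell|R_\ell|$.

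It follows that $V_A$ is at least the plan's value minus the weight of the first two classes. That weight is at most
$$2L^2C+L(4L^2C+1)\le8L^3C=2\theta . \qquad ∎$$

By Lemmas 4.3 and 4.4, $V$ is a $3\theta$-tally. This holds for every fixing of the coins, with no assumption on exposure or agreement.

### 4.2. Utility

**Theorem 4.5.** *Let $h\ge0$, $L=\lceil7h+60\lambda\rceil$ and $C=\lceil\log_2(60m/\beta)\rceil$, so that*
$$k=O\big((h+\lambda)^4\log(m/\beta)\big).$$
*The Nosy-Fienberg Protocol is $(\varepsilon,\delta)$-private. Suppose there is a set $R\subseteq x$ with $|R|\le h$ such that, on $x\setminus R$, the team agrees on $t^*$ and has exposure at most $1/(22L^4)$. Then the protocol, run on $x$, outputs $t^*$ with probability at least $1-\beta$.*

*Proof.* Privacy follows from Lemma 2.4.

For utility, consider the sessions that the analysts would hold on $x\setminus R$, and define crowding by their trails. Let $n_A$ be the number of uncrowded analysts who would name an outcome in $A$. Take the plan with the single level $R$, with $\mu_1=1$, and with unit weights on those analysts. Lemma 4.4 gives
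$$V_A\ge n_A-(h+2)\theta\qquad\text{for every }A. \tag{1}$$
With $\rho=1/(22L^4)$ we have $ek\rho/C=4e/22<1/2$. Also $k\ge200\ln(3/\beta)$. By Lemma 2.6, $n_{\{t^*\}}\ge0.65k$ with probability at least $1-2\beta/3$. Since $0.15L\ge h+2+6\lambda$, inequality (1) then gives $V_{t^*}\ge k/2+6\lambda\theta$. Apply Lemma 2.4 with $\Delta=3\theta$. ∎

When the outcomes are numbers, approximate agreement is enough, and the privacy is pure.

**Corollary 4.6.** *Let $\mathcal T\subset\mathbb R$ be finite, let $\lambda'=\frac1\varepsilon\ln(3|\mathcal T|/\beta)$ and $L=\lceil17(h+2)+48\lambda'\rceil$, and keep $C$ as above. Replace Step 4 by the exponential mechanism with score $\min(V_{(-\infty,t]},V_{[t,\infty)})$. The resulting protocol is $(\varepsilon,0)$-private.*

*Suppose the analysts have independent coins, and that on some $x\setminus R$ with $|R|\le h$ they have exposure at most $1/(22L^4)$ and each names a point of an interval $I$ with probability at least $3/4$. Then the output lies in $I$ with probability at least $1-\beta$.*

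*Proof.* The score is $3\theta$-sensitive, which gives privacy. Put $\eta=(h+2)\theta$, and assume the conclusion of Lemma 2.6 for $A=I$. By (1), a median of the uncrowded analysts' outcomes on $x\setminus R$ scores at least $0.475k-\eta$.

If $t\notin I$, one of the two half-lines at $t$ misses $I$. Its tally is at most $k-V_I\le0.35k+\eta$. The gap between the two scores is at least $k/8-2\eta>6\lambda'\theta$, so Theorem 2.2(2) with $\gamma=\beta/3$ finishes the proof. ∎

**Networks.** Both results also give node privacy on graphs, with no degree bound. Let a request ask for the first vertex, in an order of the analyst's choice, among all vertices or among the neighbors of a vertex already shown. Two graphs that differ by a vertex and its edges are induced subgraphs of the larger one. Relative to that graph, these are ordinary requests on two adjacent sets of vertices, so the sensitivity bound applies unchanged.

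## 5. Unwatched Fienberg? Fewer Fienbergs?

In this section records are pairs (identifier, value) of positive integers, and $\mathcal T=\{0,1,2,\dots\}$. Let
$$g=\left\lfloor\frac1\varepsilon\ln\frac{\varepsilon}{13\delta}\right\rfloor,$$
and assume $g\ge1$. For constant $\beta$ and $\delta\le(\varepsilon/13)^2$, we have $g=\Theta(\lambda)$. We will use the inequality $e^{\varepsilon g}\delta/\varepsilon\le1/13$.

For $0<\rho\le1$, call a protocol *$(m,\rho)$-useful* if it outputs $t^*$ with probability at least $1/2$ whenever the team agrees on $t^*$ and has exposure at most $\rho$ on the input dataset. This asks only for the case $h=0$ of Theorem 4.5.

In the proofs, $t^*$ is uniform on $\{1,\dots,\lceil1/\delta\rceil\}$. Hiding a few decisive records and then invoking group privacy is the strategy of the lower bounds in [13, 17].

### 5.1. The Log Is Necessary

A *blind* protocol repeatedly picks an analyst and a dataset, and learns only the outcome of that session. It may pick adaptively, fabricate records, and rerun an analyst with the same coins.

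**Theorem 5.1.** *Suppose a blind $(\varepsilon,\delta)$-private protocol holds at most $k$ sessions and is $(m,\rho)$-useful for some $\rho>0$. Then*
$$k\ \ge\ \frac14e^{-\varepsilon g}\binom{m+g-1}{g}\ \ge\ \frac14\left(\frac m{eg}\right)^g .$$

*Proof.* Fix a dataset $y$ of at least $g+m/\rho$ records. Let $K$ be a uniformly random $g$-subset of $y$, and let $x=y\setminus K$.

Analyst $j$ independently picks a uniformly random $(m-1)$-subset $Y_j$ of $x$. He makes one request with filter $K$, and one with filter $\{v\}$ for each $v\in Y_j$. He names $t^*$ if he finds nothing from $K$ and everything from $Y_j$. Otherwise he names $0$. On $x$ this team always names $t^*$ and has exposure at most $\rho$. So on $x$ the protocol outputs $t^*$ with probability at least $1/2$.

Now run the protocol on $y$, and imagine that every session returns $0$. This imagined execution is independent of $K$, the $Y_j$ and $t^*$. In particular, it outputs $t^*$ with probability at most $\delta$.

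The real execution departs from the imagined one only if some analyst $j$ is handed a dataset $S$ with $S\cap(K\cup Y_j)=Y_j$. Given $K\cup Y_j$, the set $K$ is uniform among its $M=\binom{m+g-1}{g}$ subsets of size $g$. So each imagined session has this property with probability at most $1/M$.

Hence on $y$ the protocol outputs $t^*$ with probability at most $k/M+\delta$. Averaging Theorem 2.2(3) over the choice of team gives
$$\frac12\le e^{\varepsilon g}\left(\frac kM+\delta+\frac\delta\varepsilon\right)\le e^{\varepsilon g}\frac kM+\frac2{13}.$$
This proves the first inequality. The second follows from $M\ge(m/g)^g$ and $\varepsilon\le1$. ∎

When $g=\Theta(\lambda)$ and $m\ge(eg)^2$, watching the analysts thus reduces the number of sessions from $m^{\Omega(\lambda)}$ to $O(\lambda^4\log m)$.

### 5.2. Exposure and Team Size

Now let the protocol see every request and answer it as it likes, truthfully or not. It holds at most one session with each of $k$ analysts.

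**Theorem 5.2.** *Suppose such a protocol is $(\varepsilon,\delta)$-private for teams of lookup analysts, and $(m,\rho)$-useful for them with lookup exposure in place of exposure. Then $\rho<1/g$. If $m\ge g$, then also*
$$k>g\cdot\max\left\{1,\ \frac{\ln(m/(10g^2))}{\ln\lceil1/\rho\rceil}\right\}.$$

*Proof.* Let $x=\{(i,\sigma_i)\}$, where $i$ ranges over a finite set of identifiers and the $\sigma_i$ are independent and uniform on $\{1,\dots,\lceil k/\delta\rceil\}$. Each analyst below looks up a list of distinct identifiers, chosen in advance and independently of $\sigma$ and $t^*$. He names $t^*$ if every answer matches $x$, and $0$ otherwise.

*Claim.* Suppose there is a set $K$ of $g$ identifiers that meets every list, and that $K$ and the lists are jointly independent of $\sigma$ and $t^*$. Then on $x$ the protocol outputs $t^*$ with probability less than $1/4$.

To see this, mark one lookup in $K$ on each list, and delete from $x$ the records with identifiers in $K$. Imagine that the analysts make the same lookups but always name $0$. Given $K$ and the lists, this execution is independent of $t^*$ and of the deleted values. It therefore answers some marked lookup with the deleted record with probability at most $\delta$, and it outputs $t^*$ with probability at most $\delta$. So the real execution on the smaller dataset outputs $t^*$ with probability at most $2\delta$. By Theorem 2.2(3), the probability on $x$ is at most $3/13$. This proves the claim.

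*Exposure.* Let each analyst look up one uniformly random member of a fixed $K$. The lookup exposure is $1/g$, so the claim forces $\rho<1/g$.

*Team size.* Arrange the identifiers in $m$ rows of length $d=\lceil1/\rho\rceil\ge2$. In the *uniform* team, each analyst independently picks one uniformly random identifier from each row, and looks them up in row order. By usefulness, the output is $t^*$ with probability at least $1/2$.

For the *planted* team, split the analysts into $g$ groups of size at most $s=\lceil k/g\rceil$. Reserve $b=\lfloor m/g\rfloor$ separate rows for each group, and pick one identifier uniformly from those rows. All members of the group use this identifier in its row, and otherwise choose as before. By the claim, the output is $t^*$ with probability less than $1/4$.

The two teams differ only in the distribution of their lists. These distributions must therefore have total variation distance above $1/4$, and hence $\chi^2$-divergence above $1/4$.

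Consider a nonempty group of size $s'\le s$. Let $Z$ count its reserved rows in which all its members pick the same identifier. For the uniform team $Z\sim\mathrm{Bin}(b,d^{1-s'})$, and the group's likelihood ratio, planted to uniform, is $Z/\mathbb EZ$. If $s=1$, every such ratio is identically $1$, so we must have $s\ge2$. Each ratio has second moment at most $1+d^{s-1}/b$, and the groups are independent. Thus
$$\frac14<\exp\left(gd^{s-1}/b\right)-1,$$
which gives $d^{s-1}>b/(5g)\ge m/(10g^2)$. Finally, $k/g>s-1$. ∎

For constant $\beta$ and $\delta\le(\varepsilon/13)^2$, Theorem 3.1 therefore tolerates the largest possible exposure, up to a constant factor. If also $\rho\le\lambda^{-2}$ and $m\ge g$, its team size is optimal up to a constant factor. In particular, at a fixed exposure the team must grow like $\log m$, a cost that does not arise with disjoint slices.

## 6. Conclusions

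Analysts need not be confined to slices. They can follow links and hunt for outliers across the whole dataset, and a log of what they saw suffices to make their joint choice private. The choice is released when, apart from a few records, they agree and their attention is spread out.

Our teams are of polynomial size, but with the present constants they are better staffed by programs than by people. The main technical question is the gap between the two protocols. Exposure of order $1/\lambda$ is the exact threshold for lookups, whereas for general requests we achieve only order $1/\lambda^4$. Can polynomially many analysts close this gap?

A second question concerns analysts whose attention becomes spread out only after very many records are removed. Our exposure requirement worsens as $h$ grows. Must it?
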